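# Rigidity of Pseudomonotonicity for Weak Vector Variational–Hemivariational Inequalities with Local Coercive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudomonotonicity in the sense of Karamardian, in its stable, strong and vector forms, is widely used as a substitute for monotonicity. We prove that it gives no additional generality for a large class of boundary value problems. Consider a bifunction that is bounded on bounded sets and is positively homogeneous and proper subodd in the direction. Suppose that it is local and coercive in some open set where the feasible set imposes no constraint and functions can be cut off. Then quasimonotonicity implies monotonicity, and strong pseudomonotonicity implies strong monotonicity with the same constant. No continuity is assumed, and the order, dimension and boundary conditions are arbitrary. For several such bifunctions, weak vector pseudomonotonicity is equivalent to a monotonicity inequality for one weighted Chebyshev scalarization. For continuous local elliptic operators on Sobolev spaces in which points have zero capacity, we obtain an interior estimate on arbitrary convex sets. Finally, a Lipschitz quasimonotone map of bounded interaction degree on an upward closed convex subset of $\mathbb R^n$, each component of which becomes positive along its own coordinate, is monotone up to a relative error of sharp order $1/n$.

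**Keywords:** vector variational–hemivariational inequalities; bifunctions; stable pseudomonotonicity; differential operators; rigidity

**MSC:** 47H05; 47J20; 49J40

## 1. Introduction

Variational inequalities [1], hemivariational inequalities [2] and vector variational inequalities [3] are often studied under monotonicity assumptions. Monotonicity links the Stampacchia and Minty formulations, and its strong form yields uniqueness and stability. Many of these arguments survive under pseudomonotonicity, introduced by Karamardian [4], and some survive under the weaker condition of quasimonotonicity [5].

Both conditions can be destroyed by adding a linear term. He [6] therefore considered stable pseudomonotonicity, which Costea and Rădulescu [7] and Tang and Huang [8] carried over to hemivariational inequalities in Banach spaces. The corresponding notion for functions is robust quasiconvexity (see [9]). Lalitha and Mehta [10] studied cone-pseudomonotone bifunctions. Recently, Upadhyay, Sain and Stancu-Minasian [11] combined these ideas for weak vector variational–hemivariational inequalities in $\mathbb R^n$. Their results on the Minty problem, uniqueness and stability rest on stable $(g,\psi)$-pseudomonotonicity of proper subodd bifunctions and on its strong version.

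This literature is motivated by partial differential equations, contact mechanics and large networks. A basic question is therefore whether the operators of such problems can satisfy the weaker hypotheses without being monotone. The question concerns Karamardian's notion. The topological pseudomonotonicity of Brézis [12] is a different property, and it holds for many nonmonotone operators of Leray–Lions type [13].

Three kinds of rigidity results are known. An affine map that is quasimonotone on the whole space is monotone [14]. An operator is monotone if all its translates are quasimonotone [15], and a suitable line of translates suffices [16]. Closest to our work, Debreu and Koopmans [17] showed that a quasiconvex sum of nonconstant functions of independent variables has at most one nonconvex summand, and Crouzeix and Hassouni [18] developed the analogous theory for separable operators. These results need linearity, infinitely many loads, or an exact product structure. A nonlinear boundary value problem with one given load has none of these.

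We show that locality and coercivity suffice. Our contributions are as follows.

- **(a)** Under assumptions (B1)–(B4) of Section 3, weak vector pseudomonotonicity is equivalent to a monotonicity inequality with constant weights (Theorem 1). The assumptions express boundedness, proper suboddness, and locality and coercivity in one unconstrained open set, however small. In particular, stable $(g,\psi)$-pseudomonotonicity with lower order $g,\psi$ is ordinary monotonicity.
- **(b)** Under the same assumptions and on a convex feasible set, monotonicity is necessary for uniqueness on all segments, and for Minty solvability on all segments, in the scalar problem with one fixed load. For two hemicontinuous operators, the vector Minty lemma on all segments forces both to be monotone. For three it does not.
- **(c)** For continuous local elliptic operators on $W^{m,q}(\Omega)$, where $\Omega\subset\mathbb R^d$ and $mq\le d$, we bound the failure of monotonicity inside an arbitrary convex set and prove rigidity for obstacle problems (Theorem 2).
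- **(d)** For sparse Lipschitz maps on upward closed convex subsets of $\mathbb R^n$ that satisfy a positivity condition, we prove a quantitative version of optimal order in $n$ (Theorem 3).

Section 2 contains the preliminaries. Section 3 proves the rigidity theorem and its consequences. Section 4 treats general feasible sets and finite-dimensional problems. Section 5 gives applications, and Section 6 concludes.

## 2. Notations and Mathematical Preliminaries

Let $I=\{1,\dots,p\}$. Inequalities between vectors are componentwise, and $\not<$ and $\not>$ denote the negations of $<$ and $>$.

Let $\Omega\subset\mathbb R^d$ be open, and let $X$ be a real Banach space continuously embedded in $L^1_{\rm loc}(\Omega;\mathbb R^N)$. For open $B\subset\Omega$, let $X_B$ be the subspace of elements with compact support in $B$. Two functions have the same *germ* at $x$ if they agree almost everywhere near $x$. We fix a nonempty set $\mathcal S\subset X$ and a nonempty open set $U\subset\Omega$.

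**Definition 1** (see [11]). A real function $\varphi$ on a vector space is *positively homogeneous* if $\varphi(\lambda y)=\lambda\varphi(y)$ for $\lambda\ge0$. It is *proper subodd* if $\sum_l\varphi(y_l)\ge0$ for every finite family with $\sum_ly_l=0$.

**Definition 2.** A bifunction $F:\mathcal S\times X\to\mathbb R$ is

- (i) *quasimonotone* if $F(u;v-u)>0$ implies $F(v;u-v)\le0$;
- (ii) *pseudomonotone* if $F(u;v-u)\ge0$ implies $F(v;u-v)\le0$;
- (iii) *monotone* if $F(u;v-u)+F(v;u-v)\le0$.

Here $u,v$ range over $\mathcal S$. An operator $A:\mathcal S\to X^*$ is identified with $F(u;h)=\langle Au,h\rangle$.

If a $C^1$ function on $\mathbb R$ has positive derivative at every zero, then it stays positive after any point where it is nonnegative. Hence a $C^1$ operator on $X$ is pseudomonotone provided that

$$h\ne0,\quad\langle A'(u)h,h\rangle\le0\quad\Longrightarrow\quad\langle Au,h\rangle\ne0.\tag{1}$$

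**Definition 3.** A sequence $(k_n)\subset X_U$ *concentrates at* $x\in U$ if $k_n\rightharpoonup0$, if $x\notin\operatorname{supp}k_n$ for all $n$, and if every neighborhood of $x$ contains $\operatorname{supp}k_n$ for large $n$.

**Lemma 1.** *A positively homogeneous, proper subodd function $\varphi$ has a linear minorant. If the space is normed and $\varphi$ is bounded on the unit ball, the minorant is continuous.*

**Proof.** Put $\varphi_*(y)=\inf\{\sum_l\varphi(y_l):\sum_ly_l=y\}$. Then $-\varphi(-y)\le\varphi_*(y)\le\varphi(y)$, and $\varphi_*$ is sublinear. Apply the Hahn–Banach theorem. A linear functional bounded above on the unit ball is continuous. $\square$

The next lemma is a two-point form of the index argument of [17,18]. It is used only in Section 4.

**Lemma 2.** *Let $a,b\in\mathbb R$, and let $\beta:[0,1]\to\mathbb R$ be bounded with $r=\beta(0)>0$. Suppose that, for all $t,t'\in[0,1]$,*

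$$a+\beta(t)(t'-t)>0\quad\Longrightarrow\quad b+\beta(t')(t'-t)\ge0.\tag{2}$$

*Then $a-b\le|ab|/r$.*

**Proof.** Assume $a>b$. By contraposition, (2) is invariant under $(a,b)\mapsto(-b,-a)$, so we may assume $a>0$. Taking $t=t'$ gives $b\ge0$.

Fix $b'\in(b,a)$, and put $t_0=0$ and $t_{i+1}=t_i+b'/\beta(t_i)$. As long as $t_{i+1}\le1$, condition (2) with $(t,t')=(t_{i+1},t_i)$ gives $\beta(t_{i+1})\ge(a/b')\beta(t_i)$. Every point so constructed is therefore at most

$$\frac{b'}r\sum_{i\ge0}\Big(\frac{b'}a\Big)^i=\frac{ab'}{r(a-b')}.$$

If this number were at most $1$, the construction would never stop and $\beta$ would be unbounded. Thus $ab'>r(a-b')$. Let $b'\downarrow b$. $\square$

## 3. Rigidity Results for Stampacchia and Minty Inequalities

Let $F=(F_j)_{j\in I}:\mathcal S\times X\to\mathbb R^p$. We use the following assumptions.

- **(B1)** $\mathcal S+X_U\subset\mathcal S$. For every $h\in X$ and every ball $B\subset U$, some element of $X_B$ has the same germ as $h$ at the center of $B$.
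- **(B2)** $F$ is bounded on bounded sets, and each $F_j(u;\cdot)$ is positively homogeneous and proper subodd.
- **(B3)** Let $(k_n)$ concentrate at $x\in U$, let $t,\tau\in\mathbb R$, and put $D_n(u,h)=F(u+tk_n;h+\tau k_n)-F(u;h)$. If $(u,h)$ and $(u',h')$ have the same germs at $x$, then $D_n(u,h)-D_n(u',h')\to0$.
- **(B4)** There is $u_0\in\mathcal S$ such that, for every $x\in U$, some sequence $(k_n^x)$ concentrating at $x$ and some $\gamma_x>0$ satisfy $F_j(u_0+tk_n^x;-k_n^x)\le-\gamma_x$ for all $j$, $n$ and $t\in[1,2]$.

**Remark 1.** These assumptions hold in the usual settings.

1. The second part of (B1) holds if $X$ is stable under multiplication by $C_c^\infty(U)$. The first part allows any constraints on the boundary or outside $U$.

2. Let $Ju$ denote the list of derivatives of $u$ of order at most $m$. Every bifunction $\int_\Omega\varphi(x,Ju;Jh)\,dx$ satisfies (B3), since the two increments agree for large $n$. This includes integrals of Clarke directional derivatives. Boundary terms and weakly sequentially continuous terms may be added, since their increments tend to zero.

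3. Suppose that $X$ is reflexive and contains $C_c^\infty(U;\mathbb R^N)$. Then (B4) follows from the coercivity condition $F_j(u_0+w;-w)\to-\infty$ as $\|w\|\to\infty$ in $X_U$. Indeed, take $k_n^x$ of a fixed large norm, with supports that avoid $x$ and shrink to it. Every weak cluster point vanishes away from $x$, so $k_n^x\rightharpoonup0$.

4. Let $\Omega$ be bounded, let $1<q<\infty$, and let $X$ be a closed subspace of $W^{m,q}$ containing $W_0^{m,q}$. Let $\langle Au,h\rangle=\int_\Omega a(x,Ju)\cdot Jh\,dx$, where $a$ is a Carathéodory function satisfying
$$|a(x,\zeta)|\le C(1+|\zeta|^{q-1}),\qquad a(x,\zeta)\cdot\zeta\ge c|\zeta_{\rm top}|^q-C(1+|\zeta_{\rm low}|^q)$$
with $c>0$. For every $u$ and every concentrating sequence,
$$\liminf_n\big(\langle A(u+k_n),k_n\rangle-c\|k_n\|^q\big)\ge0.\tag{3}$$
This follows from Hölder's inequality, because $Ju$ restricted to $\operatorname{supp}k_n$ and the lower derivatives of $k_n$ tend to zero in $L^q$. Applying (3) to $t_nk_n$, with $\|k_n\|=1$ and $t_n\in[1,2]$, gives (B4) after finitely many terms are discarded.

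**Definition 4.** A map $\Psi:\mathcal S\times\mathcal S\to\mathbb R^p$ is *admissible* if

$$\liminf_n\Psi_j(u+tk_n,v+t'k_n)\ge\Psi_j(u,v)$$

for all $j,u,v,t,t'$ and all concentrating sequences. It is *of lower order* if both $\Psi$ and $-\Psi$ are admissible.

Weakly sequentially lower semicontinuous maps are admissible. Boundary terms and weakly sequentially continuous maps are of lower order.

For admissible $\Psi$ and $\Psi'$, put

$$G(u,v)=F(u;v-u)+\Psi(u,v),\qquad H(u,v)=F(v;u-v)+\Psi'(u,v).$$

For $C\subset\mathcal S$, consider the following problems.

*Stampacchia inequality:* find $u\in C$ such that $G(u,v)\not<0$ for all $v\in C$.

*Minty inequality:* find $u\in C$ such that $H(u,v)\not>0$ for all $v\in C$.

For single-valued maps, the problems of [11] have this form, with $\Psi'=-\Psi$ and

$$\Psi_j(u,v)=g_j(v)-g_j(u)+\psi_j(u,v)-\psi_j(u,u)+P_j^\circ(u;v-u)-\langle\Theta,v-u\rangle.$$

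Statement (b) below is weak vector pseudomonotonicity, the property that turns Stampacchia solutions into Minty solutions.

**Theorem 1.** *Assume (B1)–(B4), and let $\Psi,\Psi'$ be admissible. The following statements are equivalent.*

- *(a) For all $u,v\in\mathcal S$, $\max_jG_j(u,v)>0$ implies $H(u,v)\not>0$.*
- *(b) For all $u,v\in\mathcal S$, $G(u,v)\not<0$ implies $H(u,v)\not>0$.*
- *(c) There is $\omega\in\operatorname{int}\mathbb R_+^p$ such that*

$$\max_{j\in I}\frac{G_j(u,v)}{\omega_j}+\min_{j\in I}\frac{H_j(u,v)}{\omega_j}\le0\qquad\text{for all }u,v\in\mathcal S.$$

*In particular, a scalar bifunction satisfying (B1)–(B4) is quasimonotone if and only if it is monotone.*

The idea is to modify $u$ and $v$ near one point so that an arbitrary multiple of a positive vector is transferred from $H$ to $G$ with almost no loss. Splitting off concentrating sequences is familiar from the Brézis–Lieb lemma [19]. The main difficulty is that their effect may depend on the germs of $u$ and $v$. Steps 4 and 5 remove this dependence.

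**Proof.** Clearly (c) implies (b), and (b) implies (a). Assume (a). It says that $(G,H)$ takes no value in

$$\mathcal O=\{(a,b)\in\mathbb R^p\times\mathbb R^p:\max_ja_j>0,\ \min_jb_j>0\}.$$

This set is an open cone and is stable under adding nonnegative vectors. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Step 1. Limit bifunctions.** For $x\in U$, $u\in\mathcal S$, $h\in X$ and $t,\tau\in\mathbb R$, define

$$f^x(u,t;h,\tau)=\lim_{n\to\mathcal U}\big[F(u+tk_n^x;h+\tau k_n^x)-F(u;h)\big]\in\mathbb R^p.$$

The limit exists by (B2) and is positively homogeneous in $(h,\tau)$. By (B3), it depends on $u$ and $h$ only through their germs at $x$. Adding a multiple of $k_n^x$ does not change these germs.

We claim that each $f_j^x(u,t;\cdot,\cdot)$ is proper subodd. Suppose that $\sum_l(h_l,\tau_l)=0$ and $\sum_lf_j^x(u,t;h_l,\tau_l)=-2\delta<0$. Replace $u$ by $u+tk_n^x$ and each $h_l$ by $h_l+\tau_lk_n^x$. For a suitable $n$, this lowers $\sum_lF_j(u;h_l)$ by at least $\delta$. It preserves the germs and the relation $\sum_lh_l=0$, so it can be repeated with the same $\delta$. Eventually the sum is negative, contrary to (B2).

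We also claim that

$$f^x(u,0;h,\tau)\ge0.\tag{4}$$

Let $\lambda$ be a continuous linear minorant of $F_j(u;\cdot)$, given by Lemma 1. Then $\lambda(k_n^x)\to0$. If (4) failed in the $j$th component, repeatedly replacing $h$ by $h+\tau k_n^x$, for suitable $n$, would make $F_j(u;h)-\lambda(h)$ negative. This proves (4).

By Lemma 1, we can choose a linear map $\alpha^x_{u,t}:X\to\mathbb R^p$ and a vector $\beta^x(u,t)\in\mathbb R^p$ such that

$$f^x(u,t;h,\tau)\ge\alpha^x_{u,t}(h)+\tau\beta^x(u,t)\qquad\text{for all }h,\tau.\tag{5}$$

In particular,

$$-f^x(u,t;0,-1)\le\beta^x(u,t)\le f^x(u,t;0,1).$$

Thus $\beta^x(u,\cdot)$ is bounded on $[1,2]$, and we may define

$$\mu^x(u)=\lim_{m\to\mathcal U}\frac1m\sum_{i=0}^{m-1}\beta^x\Big(u,1+\frac i{m^2}\Big).$$

By (B4), every component of $\mu^x(u_0)$ is at least $\gamma_x>0$.

**Step 2. Superposition.** For $u,v\in\mathcal S$ and $t,t'\in\mathbb R$, put

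$$e^x(t,t')=\big(f^x(u,t;v-u,t'-t),\ f^x(v,t';u-v,t-t')\big).$$

Let $\Sigma^x(u,v)\subset\mathbb R^{2p}$ be the closure of the set of vectors that are bounded above by a finite, possibly empty, sum of vectors $e^x(t,t')$. This set is closed under addition and depends only on the germs of $u,v$ at $x$. We claim that

$$(G,H)(u,v)+\sigma_1+\dots+\sigma_r\notin\mathcal O\qquad\text{whenever }x_i\in U,\ \sigma_i\in\Sigma^{x_i}(u,v).\tag{6}$$

By the properties of $\mathcal O$, it suffices to treat $\sigma_i=e^{x_i}(t_i,t_i')$, with repeated points allowed. We modify the pair $r$ times. At stage $i$, replace the current pair $(u',v')$ by

$$(u'+t_ik_n^{x_i},\ v'+t_i'k_n^{x_i})\in\mathcal S\times\mathcal S.$$

For large $n$, this preserves the germs at all of $x_1,\dots,x_r$. Inductively, the current pair has the same germs as $(u,v)$ at these points. The change in the $F$-terms of $(G,H)$ therefore tends to $\sigma_i$ along $\mathcal U$.

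Let $\varepsilon>0$. By admissibility, the other terms decrease by at most $\varepsilon$ for large $n$. Hence we can choose $n$ so that each component of $(G,H)$ changes by at least the corresponding component of $\sigma_i$ minus $2\varepsilon$. If (6) failed, then for small $\varepsilon$ the final pair would have $(G,H)\in\mathcal O$, contrary to (a).

**Step 3. Chains.** Suppose that $x,u,v$ satisfy, for all $t,\tau$,

$$f^x(u,t;v-u,\tau)\ge\tau\beta^x(u,t),\qquad f^x(v,t;u-v,\tau)\ge\tau\beta^x(v,t).\tag{7}$$

We claim that

$$\big(c\mu^x(u),-c\mu^x(v)\big)\in\Sigma^x(u,v)\qquad\text{for all }c\in\mathbb R.\tag{8}$$

Put $t_i=1+i/m^2$ for $0\le i\le m$. For $c\ge0$, (7) gives

$$\lfloor cm\rfloor\sum_{i=0}^{m-1}e^x(t_i,t_{i+1})\ \ge\ \frac{\lfloor cm\rfloor}{m^2}\Big(\sum_{i=0}^{m-1}\beta^x(u,t_i),\ -\sum_{i=0}^{m-1}\beta^x(v,t_{i+1})\Big).$$

Shifting the index in the last sum changes the right side by $O(1/m)$. Hence the right side tends along $\mathcal U$ to the vector in (8). For $c<0$, use $\lfloor|c|m\rfloor\sum_ie^x(t_{i+1},t_i)$ in the same way.

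By (5), condition (7) always holds when $u=v$.

**Step 4. Gluing.** Consider lists $(x_1,u_1),\dots,(x_r,u_r)$ in $U\times\mathcal S$ such that the points $x_i$ are distinct, $u_1=u_0$, and the vectors $\mu^{x_i}(u_i)$ are linearly independent. Such lists exist and have length at most $p$. Choose one of maximal length, and let $L$ be the span of its vectors. Then $L$ contains the positive vector $\mu^{x_1}(u_0)$.

Fix $x\in U\setminus\{x_1,\dots,x_r\}$. By maximality,

$$\mu^x(v)\in L\qquad\text{for all }v\in\mathcal S.\tag{9}$$

Let $u,v\in\mathcal S$. By (B1), we can modify them in small disjoint balls about the points $x_i$. This gives a pair $(\tilde u,\tilde v)\in\mathcal S\times\mathcal S$ with the germs of $(u,v)$ at $x$ and the germs of $(u_i,u_i)$ at $x_i$. By Step 3, $\Sigma^{x_i}(\tilde u,\tilde v)$ contains every real multiple of $(\mu^{x_i}(u_i),-\mu^{x_i}(u_i))$.

Thus, for $\sigma\in\Sigma^x(u,v)$, $\ell\in L$ and $M\in\mathbb N$, (6) yields

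$$(G,H)(\tilde u,\tilde v)+M\sigma+M(\ell,-\ell)\notin\mathcal O.$$

Dividing by $M$ and letting $M\to\infty$, we get $\sigma+(\ell,-\ell)\notin\mathcal O$. It follows that

$$\sigma\in\Sigma^x(u,v),\quad\ell\in L,\quad\sigma+(\ell,-\ell)=(a,0)\quad\Longrightarrow\quad a\le0.\tag{10}$$

Indeed, if some $a_j$ were positive, replacing $\ell$ by $\ell-\varepsilon\mu^{x_1}(u_0)$, for small $\varepsilon>0$, would give a point of $\mathcal O$.

**Step 5. Independence of the germs.** Keep the point $x$ of Step 4. Let $u\in\mathcal S$, $h\in X_U$ and $v=u+h$. By (4) and (5),

$$e^x(t,0)\ge\big(\alpha^x_{u,t}(h)-t\beta^x(u,t),\ 0\big).$$

Hence (10), with $\ell=0$, gives $\alpha^x_{u,t}(h)\le t\beta^x(u,t)$. Since $X_U$ is a vector space, $\alpha^x_{u,t}$ vanishes on $X_U$.

Every element of $X$ has the same germ at $x$ as some element of $X_U$. Therefore (5) improves to $f^x(u,t;h,\tau)\ge\tau\beta^x(u,t)$ for all $h\in X$. Thus (7) and (8) hold for all $u,v\in\mathcal S$.

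Apply (10) to the vector in (8), with $\ell=-c\mu^x(v)$. This is allowed by (9), and it gives $c(\mu^x(u)-\mu^x(v))\le0$ for $c=\pm1$. So $\mu^x$ is constant on $\mathcal S$, with value $\omega:=\mu^x(u_0)>0$.

**Step 6. Conclusion.** By (6) and (8),

$$\big(G(u,v)+c\omega,\ H(u,v)-c\omega\big)\notin\mathcal O\qquad\text{for all }c\in\mathbb R.$$

If (c) failed for some pair, any $c$ with $-\max_jG_j/\omega_j<c<\min_jH_j/\omega_j$ would contradict this. $\square$

We now apply the theorem to the hypotheses of [11]. Let $T$ be a set-valued map on $\mathcal S$ with nonempty values, and let $F^0(\xi,h)$ be a real bifunction. Given $g:\mathcal S\to\mathbb R$, $\psi:\mathcal S\times\mathcal S\to\mathbb R$ and $\Theta,\zeta\in X^*$, put

$$\Psi_\zeta(u,v)=g(v)-g(u)+\psi(u,v)-\psi(u,u)-\langle\Theta+\zeta,v-u\rangle.$$

**Corollary 1.** *Suppose that $F(u;h)=\sup_{\xi\in T(u)}F^0(\xi,h)$ satisfies (B1)–(B4) and that $\Psi_0$ is of lower order. Let $\emptyset\ne V\subset X^*$ and $\alpha\ge0$. Then the following are equivalent, where $u,v\in\mathcal S$, $\xi\in T(u)$, $\eta\in T(v)$ and $\zeta\in V$ are arbitrary.*

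- *(i) $F^0(\xi,v-u)+\Psi_\zeta(u,v)\ge0$ implies $F^0(\eta,u-v)-\Psi_\zeta(u,v)\le-\alpha\|v-u\|^2$.*
- *(ii) $F^0(\xi,v-u)+F^0(\eta,u-v)\le-\alpha\|v-u\|^2$.*

**Proof.** Clearly (ii) implies (i). Conversely, fix $\zeta\in V$ and take $\Psi=\Psi_\zeta$ and $\Psi'=-\Psi_\zeta+\alpha\|v-u\|^2$. Both are admissible, because the norm is weakly lower semicontinuous. Statement (i) gives (a) of Theorem 1 with $p=1$, and (c) is (ii). $\square$

**Remark 2.** Statement (i) is the Banach space form of stable $(g,\psi)$-pseudomonotonicity when $\alpha=0$, and of its strong version when $\alpha>0$ [11, Definition 7]. Statement (ii) is the corresponding ordinary or strong $T$-monotonicity. In contrast with [15,16], the set $V$ may be a single point.

Monotonicity is also forced by the properties of solutions that pseudomonotonicity is meant to secure.

**Corollary 2.** *Let $p=1$, let $\mathcal S$ be convex, and assume (B1)–(B4). Suppose that $F$ is not monotone. For any $\Theta\in X^*$, take $\Psi(u,v)=-\Psi'(u,v)=-\langle\Theta,v-u\rangle$. Then there is a nondegenerate segment $C\subset\mathcal S$ on which both endpoints solve the Stampacchia inequality and the Minty inequality has no solution.*

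**Proof.** Theorem 1 gives $u\ne v$ with $G(u,v)>0$ and $G(v,u)=H(u,v)>0$. By homogeneity, both solve the Stampacchia inequality on $[u,v]$. A Minty solution $z$ would satisfy $G(u,z)\le0$ and $G(v,z)\le0$. These force $z=u$ and $z=v$, respectively. $\square$

**Corollary 3.** *Let $\mathcal S$ be convex, and let $(A_1,A_2)$ be a pair of hemicontinuous operators satisfying (B1)–(B4). Take $\Psi=\Psi'=0$. Every Stampacchia solution on every segment of $\mathcal S$ is a Minty solution on that segment if and only if both operators are monotone.*

**Proof.** Sufficiency is immediate. For necessity, if $G(u,v)\not<0$, then $u$ solves the Stampacchia inequality on $[u,v]$, so $H(u,v)\not>0$. Thus (c) of Theorem 1 holds.

Along a segment, put $\varphi_j(s)=\langle A_j(u+sh),h\rangle/\omega_j$. Applying (c) in both orders shows that $\max(\varphi_1,\varphi_2)$ and $\min(\varphi_1,\varphi_2)$ are nondecreasing. If $\varphi_1(s)\ne\varphi_2(s)$, each $\varphi_j$ agrees with one of these two functions near $s$. If $\varphi_1(s)=\varphi_2(s)$, comparison with the minimum gives $\varphi_j(s')\ge\varphi_j(s)$ for $s'>s$. So each continuous function $\varphi_j$ has nonnegative lower right Dini derivative, and is nondecreasing. $\square$

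**Corollary 4.** *Let $\mathcal S$ be convex, and let $E:X\to\mathbb R$ be Gâteaux differentiable, with $E'$ satisfying (B1)–(B4). If $E|_{\mathcal S}$ has convex sublevel sets, then it is convex.*

**Proof.** If both $\langle E'(u),v-u\rangle$ and $\langle E'(v),u-v\rangle$ were positive, $E$ would exceed $\max\{E(u),E(v)\}$ somewhere on $[u,v]$. Hence $E'$ is quasimonotone, and so it is monotone. $\square$

**Example 1** (three criteria). Let $\mathcal S=X=H^1(0,1)$, with inner product $(\cdot,\cdot)$, and write $\bar u=\int_0^1u$. Put

$$\langle A_{1,2}u,h\rangle=(u,h)\pm2\bar h,\qquad\langle A_3u,h\rangle=(u,h)-2\bar h\sin\bar u.$$

Assumptions (B1)–(B4) hold. With $\Psi=\Psi'=0$, we have $\max_jG_j+\min_jH_j=-\|v-u\|^2$. On constants, however, $A_3$ acts as $s\mapsto s-2\sin s$, which is not monotone. So Corollary 3 fails for three operators.

**Example 2** (locality is needed). On $H_0^1(\Omega)$, with $\Omega$ bounded, consider the Kirchhoff operator $Au=-(2+\sin\|\nabla u\|_2^2)\Delta u$. It satisfies (B1), (B2) and (B4). It is pseudomonotone, being a monotone operator multiplied by a positive function. It is not monotone along rays.

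**Example 3** (ellipticity cannot replace (B4)). On $\mathcal S=X=H^2(0,1)$, let $\varepsilon=1/100$ and

$$E(u)=\int_0^1\Big(\tfrac12e^{u^2+u'^2}-\tfrac12(1+\varepsilon)u^2+u\Big)dx.$$

The integrand is uniformly convex in $u'$, and $A=E'$ satisfies (B1)–(B3). With $w=e^{u^2+u'^2}-1$ and $z=uh+u'h'$, we have

$$\langle Au,h\rangle=\int_0^1(wz+u'h'-\varepsilon uh+h),$$

$$\langle A'(u)h,h\rangle=\int_0^1\big(w(h^2+h'^2)+2(w+1)z^2+h'^2-\varepsilon h^2\big).$$

The second expression is negative at $u=0$, $h=1$, so $A$ is not monotone.

Suppose that it is nonpositive for some $u,h$ with $\|h\|_2=1$. Then $\|h'\|_2\le0.1$, so $h\ge0.9$ after a change of sign. Consequently $\int(u^2+u'^2)\le\int w\le2\varepsilon$ and $\int wz^2\le\varepsilon/2$. The Cauchy–Schwarz inequality gives $\langle Au,h\rangle\ge0.9-4\varepsilon>0$. By (1), $A$ is pseudomonotone.

## 4. Quantitative Rigidity on General Feasible Sets

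We now drop (B1). Let $m\ge1$, $1<q<\infty$ and $mq\le d$. Let $X$ be a closed subspace of $W^{m,q}(\Omega;\mathbb R^N)$ containing $C_c^\infty(U;\mathbb R^N)$. This includes $H^1$ in every dimension $d\ge2$.

In this range points have zero capacity [20]. That is, for $x\in U$ there are $\eta_l\in C_c^\infty(U)$, each equal to $1$ near $x$, with $\eta_l\to0$ in $W^{m,q}$. For $m=1$, one can take $0\le\eta_l\le1$.

An operator $A:X\to X^*$ is *strictly local in* $U$ if, for all open $B\subset U$ and $w,z\in X_B$, the number $\langle A(u+w),h+z\rangle-\langle Au,h\rangle$ depends on $u,h$ only through their restrictions to $B$. It is *elliptic at* $x\in U$, with constant $c>0$, if (3) holds for all $u\in X$ and all sequences concentrating at $x$. The operators of Remark 1(4) have both properties and are continuous.

**Theorem 2.** *Let $X$ be as above. Let $A:X\to X^*$ be continuous, strictly local in $U$, and quasimonotone on a convex set $\mathcal S$.*

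*(i) Suppose that $A$ is elliptic at some $x\in U$ with constant $c$. For $R>0$, let $\mathcal S_R$ be the set of centers of closed balls of radius $R$ contained in $\mathcal S$. Then, for $u,v\in\mathcal S_R$,*

$$\langle Av-Au,v-u\rangle\ge-\kappa\,\big|\langle Au,v-u\rangle\langle Av,v-u\rangle\big|,\qquad\kappa=\frac{q^q}{(q-1)^{q-1}cR^q}.\tag{11}$$

*If $A=E'$, then $e^{\kappa E}$ is convex on $\mathcal S_R$.*

*(ii) Let $X$ be the scalar space $W^{1,q}(\Omega)$ or $W_0^{1,q}(\Omega)$. Let $\mathcal S=\{u\in X:\varphi_1\le u\le\varphi_2\}$, with measurable, possibly infinite, obstacles. Suppose that $A$ is elliptic at $x\in U$, and that $\varphi_1+\delta\le u_0\le\varphi_2-\delta$ near $x$ for some $u_0\in\mathcal S$ and $\delta>0$. Then $A$ is monotone on $\mathcal S$.*

*(iii) Suppose that $\mathcal S+X_U\subset\mathcal S$ and that $Au_0$ is a nonzero distribution in $U$ for some $u_0\in\mathcal S$. Then $A$ is monotone on $\mathcal S$.*

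**Proof.** Write $h=v-u$, $a=\langle Au,h\rangle$ and $b=\langle Av,h\rangle$.

**Step 1. Pairs that agree on a ball.** Suppose that $u=v$ on a ball $B\subset U$. Let $w,w'\in X_B$ be such that $u+w$, $u+w'$, $v+w$ and $v+w'$ lie in $\mathcal S$, and such that $r=\langle A(u+w),w'-w\rangle>0$. Put

$$w_t=w+t(w'-w),\qquad\beta(t)=\langle A(u+w_t),w'-w\rangle.$$

The pairs $(u,h)$, $(v,h)$ and $(u,0)$ agree on $B$. Strict locality therefore gives

$$\langle A(u+w_t),h+w_{t'}-w_t\rangle=a+\beta(t)(t'-t),$$

$$\langle A(v+w_{t'}),h+w_{t'}-w_t\rangle=b+\beta(t')(t'-t).$$

Quasimonotonicity yields (2), and Lemma 2 gives

$$a-b\le|ab|/r.\tag{12}$$

**Step 2. Approximation.** Let $u,v\in X$ and $x\in U$. Smooth $v-u$ near $x$ and multiply the result by $1-\eta_l$. A diagonal choice produces $v_l\to v$ such that $v_l-v\in X_U$ and $v_l=u$ near $x$.

**Step 3. Proof of (i).** Fix $R'\in(0,R)$ and $l$ with $\|v_l-v\|\le R-R'$. Let $(k_n)$ concentrate at $x$, with $\|k_n\|=1$. Put $\theta=1-1/q$, $w=\theta R'k_n$ and $w'=R'k_n$. By ellipticity,

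$$\liminf_n\langle A(u+w),w'-w\rangle\ge c\,\theta^{q-1}(1-\theta)R'^q.$$

For large $n$, Step 1 applies to $(u,v_l)$. Letting $n\to\infty$, then $l\to\infty$, and then $R'\uparrow R$ proves (11).

Suppose that $A=E'$, and put $\varphi(s)=\langle A(u+sh),h\rangle$ along a segment of the convex set $\mathcal S_R$. By (11), the lower right Dini derivative of $\varphi$ is at least $-\kappa\varphi^2$. Hence $\varphi(s)e^{\kappa E(u+sh)}$ is nondecreasing, and $e^{\kappa E}$ is convex.

**Step 4. Proof of (ii).** By continuity, we may replace $u$ by $(1-\varepsilon)u+\varepsilon u_0$. So we may assume that $u$ stays a positive distance from both obstacles near $x$.

Let $h_M$ be the truncation of $h$ at $\pm M$. The functions $u+(1-\eta_l)h_M$ lie between $u$ and $v$, and converge to $v$ as $l\to\infty$ and then $M\to\infty$. So we may also assume that $v=u$ near $x$.

Choose rapidly oscillating functions $k_n$ that concentrate at $x$, with $\|k_n\|=1$ and $\|k_n\|_\infty\to0$. For any $R>0$ and large $n$, Step 1 applies with $w=Rk_n$, $w'=2Rk_n$ and $r\ge cR^q/2$. Letting $R\to\infty$ in (12) gives $a\le b$.

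**Step 5. Proof of (iii).** Choose $x\in U$ in the support of $Au_0$. By Step 2, we may assume that $u=v$ on a ball $B\subset U$ about $x$. Take a test function $k$ supported in $B$ with $\langle Au_0,k\rangle>0$, and take $\chi\in C_c^\infty(B)$ equal to $1$ near $\operatorname{supp}k$. For $w=\chi(u_0-u)$ and $w'=w+Rk$, locality gives $r=R\langle Au_0,k\rangle$. Let $R\to\infty$ in (12). $\square$

**Remark 3.** Part (iii) needs neither coercivity nor a growth condition. Example 3 shows that it can fail when $mq>d$.

**Example 4** (the order in (11) is sharp for $q=2$). Let $\Omega$ be a bounded domain, with $d\ge2$. On $H_0^1(\Omega)$, let $A=-\Delta-\lambda$, where $\lambda$ lies strictly between the first two Dirichlet eigenvalues. Let $\phi$ be a first eigenfunction and $Q(u)=\langle Au,u\rangle$. Then $Q(\phi)=-\nu<0$, and $Q$ is positive definite on $\phi^\perp$.

The component $\mathcal S$ of $\{Q<0\}$ containing $\phi$ is an open convex cone on which $-\sqrt{-Q}$ is convex. On $\mathcal S$, the operator $A$ is the derivative of this function multiplied by $\sqrt{-Q}>0$. Hence $A$ is pseudomonotone there.

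For $u=s\phi$ and $v=2s\phi$, with $s>0$, we get $(a-b)/|ab|=1/(2\nu s^2)$. Both points lie in $\mathcal S_R$ with $R$ proportional to $s$. Thus the order $R^{-2}$ cannot be improved, and exact rigidity fails on general convex sets.

We next turn to the finite-dimensional setting of [11]. Let $N_1,\dots,N_n$ be subsets of $\{1,\dots,n\}$ such that $i\in N_i$ and $|N_i|\le D$, and such that $j\in N_i$ if and only if $i\in N_j$. Let $e_i$ denote the coordinate vectors.

**Theorem 3.** *Let $\mathcal S\subset\mathbb R^n$ be convex, with $\mathcal S+\mathbb R_+^n\subset\mathcal S$. Let $T:\mathcal S\to\mathbb R^n$ be quasimonotone and $K$-Lipschitz in the Euclidean norm. Assume that:*

- *(i) $T_i(z)$ depends only on the coordinates $z_j$ with $j\in N_i$;*
- *(ii) for every $z\in\mathcal S$ and every $i$, there is $t\ge0$ with $T_i(z+te_i)>0$.*

*Then*

$$\langle T(y)-T(z),y-z\rangle\ge-\frac{3DK}n\|y-z\|^2\qquad\text{for all }y,z\in\mathcal S.$$

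**Proof.** Let $z,z+h\in\mathcal S$, with $h=0$ on $N_i$. Choose $t_0\ge0$ with $T_i(z+t_0e_i)>0$. For $R>0$, put

$$w_t=(t_0+tR)e_i,\qquad\beta(t)=R\,T_i(z+w_t).$$

By (i) and the symmetry of the sets $N_i$, quasimonotonicity for the pairs $(z+w_t,\,z+h+w_{t'})$ gives (2), with $a=\langle T(z),h\rangle$ and $b=\langle T(z+h),h\rangle$. Apply Lemma 2 and let $R\to\infty$. We obtain $\langle T(z+h)-T(z),h\rangle\ge0$.

Now let $z$ be an interior point at which $T$ is differentiable. Let $M$ be the symmetric part of $T'(z)$, so that $\|M\|\le K$. For $h\in\mathbb R^n$, let $h^i$ agree with $h$ on $N_i$ and vanish elsewhere. The preceding paragraph gives $\langle M(h-h^i),h-h^i\rangle\ge0$. Moreover, $\|\sum_ih^i\|\le D\|h\|$ and $\sum_i\|h^i\|^2\le D\|h\|^2$. Summing over $i$ yields

$$n\langle Mh,h\rangle\ge2\Big\langle Mh,\sum_ih^i\Big\rangle-\sum_i\langle Mh^i,h^i\rangle\ge-3DK\|h\|^2.$$

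By Rademacher's theorem, this holds almost everywhere. Integration along almost every segment, followed by continuity, proves the claim. $\square$

**Example 5** (the order $1/n$ is sharp). For some $\lambda\in(0,1]$, there are arbitrarily large cubic graphs whose Laplacian $\Lambda$ has second eigenvalue at least $\lambda$ [21]. For such a graph on $n$ vertices, put $\varepsilon=\lambda/(100n)$ and

$$T_i(z)=(\Lambda z)_i+1-\varepsilon z_i+\int_0^{z_i}\min\{|s|,1\}\,ds,\qquad z\in\mathbb R^n.$$

This map is $7$-Lipschitz and satisfies (i) and (ii) with $D=4$. The matrix $T'(0)$ has the eigenvalue $-\varepsilon$.

Suppose that $\|h\|=1$ and $\langle T'(z)h,h\rangle\le0$. The part of $h$ orthogonal to the constants has norm at most $1/(10\sqrt n)$. After a change of sign, $h_i\ge1/(2\sqrt n)$ for all $i$. Since $\min\{|z_i|,1\}h_i^2\le\varepsilon$, we get $|z_i|\le0.04$ for all $i$. Thus every $T_i(z)$ is positive, and $\langle T(z),h\rangle>0$. By (1), $T$ is pseudomonotone.

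## 5. Applications to Frictional Contact and Network Planning

Let a body occupy a bounded Lipschitz domain $\Omega$. Suppose that it is clamped on $\Gamma_1\subset\partial\Omega$ and may touch a foundation on $\Gamma_3\subset\partial\Omega$, across a gap $g_0\ge0$. Put

$$X=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_1\},\qquad\mathcal S=\{v\in X:v_\nu\le g_0\text{ on }\Gamma_3\},$$

where $v_\nu$ is the normal component. With $\varepsilon(u)$ the symmetric gradient, let

$$\langle Au,h\rangle=\int_\Omega\sigma(x,\varepsilon(u)):\varepsilon(h)\,dx.$$

Assume that $\sigma$ is a Carathéodory function with $|\sigma(x,e)|\le C(1+|e|)$, and that $\sigma(x,e):e\ge c|e|^2-C$, with $c>0$, for $x$ in some ball $U\subset\Omega$. The contact problem (compare [22]) is to find $u\in\mathcal S$ such that

$$\langle Au-\Theta,v-u\rangle+\psi(u,v)-\psi(u,u)+P^\circ(u;v-u)\ge0\qquad\text{for all }v\in\mathcal S.$$

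The friction functional $\psi$ and the potential $P$ depend only on traces on $\Gamma_3$.

Assumptions (B1)–(B3) hold for $A$. Korn's inequality and Remark 1(3) give (B4) with $u_0=0$. The boundary terms are of lower order.

By Corollary 1, $A$ is stably $(0,\psi)$-pseudomonotone with respect to some load and some nonempty set $V$ if and only if it is monotone. It has the strong version of this property with constant $\alpha_F$ if and only if it is strongly monotone with constant $\alpha_F$. Thus the smallness condition $\alpha_F>\alpha_\psi+\alpha_P$ of [11, Theorem 5], when transferred to this model, is a condition on the strong monotonicity constant of $A$, as in [22]. No choice of friction law or load enlarges the class of operators.

For electricity generation planning, the feasible set used in [11] is $\{z\in\mathbb R_+^n:\sum_iz_i\ge D_t\}$. It is convex and upward closed. Consider a $K$-Lipschitz marginal cost map on this set. Suppose that each generator interacts with at most $D-1$ others, and that its marginal cost becomes positive as its own output grows. By Theorem 3, this map can be quasimonotone only if adding $(3DK/n)\,\mathrm{Id}$ makes it monotone.

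## 6. Conclusions and Future Research Directions

For scalar bifunctions satisfying (B1)–(B4), quasimonotonicity, pseudomonotonicity and stable pseudomonotonicity with lower order terms all coincide with monotonicity. In the vector case, weak pseudomonotonicity is equivalent to a Chebyshev monotonicity inequality with constant weights. Examples 2–4 show that nonmonotone cases do occur when the leading term is nonlocal, when coercivity fails in the chosen norm, or when the constraints limit local perturbations.

Two questions remain open here. The first is to find the correct form of the interior estimate (11) for general quasilinear operators when $mq>d$. The second is to characterize quasimonotone differential operators under pointwise gradient constraints, as in elastic–plastic torsion, where neither Theorem 1 nor Theorem 2 gives information.
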